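# Global Recovery in Power System State Estimation from Two-Ended Line Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted least-squares state estimation is nonconvex, and the guarantee of Zhang, Lavaei and Baldick excludes spurious local minima only from a Euclidean ball around the true state. We prove a guarantee that covers the whole search space. Suppose that noise-free data consist of at least one voltage magnitude and the complex power flow at both ends of each line, that the readings on each line share one weight, and that lines have no charging. On a radial network, every second-order critical point is then the true state, whatever the admittances, loading and line weights. On a meshed network, the same holds once one angle variable is added per independent loop. Without these variables it fails on long rings, even if every magnitude, flow and injection is measured.**

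**We also treat the unmodified objective on any topology, when all magnitudes and flows are measured, injections are allowed, and real and reactive readings are weighted in pairs. We exclude spurious critical points from an explicit region whose width depends on two per-bus ratios and not on the number of buses. A version with network-dependent width holds for every observable system.**

## I. Introduction

A grid operator does not observe the bus voltage phasors $z\in\mathbb C^N$ directly. They are inferred from SCADA readings of voltage magnitudes, line flows and power injections, by applying local search to a nonconvex objective. If the search stops at a wrong local minimum, the operator receives a wrong picture of the grid, even when every reading is exact.

### A. State estimation via nonlinear least squares

Given readings $b_k$ of known quadratic functions $f_k(z)$, Schweppe's estimator [2] solves

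$$\underset{u\in\mathbb C^N}{\text{minimize}}\quad g(u)=\frac12\sum_k w_k\,[f_k(u)-b_k]^2 .\tag{SEP}$$

Zhang, Lavaei and Baldick [1] analyzed the noise-free case. In real rectangular coordinates, write $\sqrt{w_k}f_k(x)=x^TA_kx$, and assume that some linear combination of the $A_k$ is positive definite. Their main theorem excludes spurious critical points from the ball

$$\|x-z\|^2<\alpha,\qquad \alpha=\min_{\|v\|=1}\frac{\sum_k(z^TA_kv)^2}{\sum_k(v^TA_kv)^2}.\tag{1}$$

Gradient descent started in this ball converges linearly, and $\alpha>0$ when the system is observable.

### B. The gap between local and global guarantees

In the experiments of [1], local search succeeds from random initial points once enough measurements are taken. The ball (1) explains only part of this. Its radius can be at most one for every $N$, even with all measurements present (Section V), so the error it tolerates per bus decays like $1/\sqrt N$. The authors of [1] expected a global guarantee to be very hard or impossible, because power system measurements have poor restricted isometry constants.

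### C. Main results

We use the structure of line flows in place of restricted isometry.

**Theorem 1** (Informal)**.** *Let the network be connected, the true voltages nonzero, and the data noise-free.*

1. *Suppose that the data consist of at least one magnitude and the flows at both ends of every line, with one weight per line and no line charging. If the network is radial, then (SEP) has **no spurious local minima anywhere**. If it is meshed, the same is true after adding one angle variable per independent loop.*
2. *Suppose that all magnitudes and flows are measured, together with any injections, and that real and reactive readings are weighted in pairs. Then (SEP) has no spurious critical points in a region that limits only the magnitude error at each bus and the angle error across each line. The limits depend on two per-bus ratios, and **not on $N$**.*
3. *For every observable system, there is a region of the same shape, whose width depends on the network.*

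The three parts are Theorems 3, 7 and 8. The first replaces the ball (1) by the entire space. It gives convergence of gradient descent from almost every initial point, and it survives small perturbations of the radial problem. The second and third come with linear convergence of projected gradient descent and an explicit error bound under noise.

### D. Other approaches to state estimation

For rank-one matrix recovery, a restricted isometry constant below $1/2$ is the sharp condition for excluding spurious local minima [3], and [1] shows that power systems can be far from meeting it. McRae [4] avoids restricted isometry, but works with positive semidefinite measurement matrices, whereas flow matrices are generally indefinite. The convergence result of Lan, Zhu and Guan [5] for factored gradient descent in state estimation is local.

Global guarantees are known for other algorithms. Convex relaxations recover the state from noise-free data when every magnitude is measured, on radial networks [6] or from flows on a spanning tree [7]. Guzel and Zhang [8] fix the magnitudes and estimate the angles spectrally. Guzel, McRae and Zhang [9] prove that this method recovers and certifies the optimal angles under small noise. These results do not describe the local minima of (SEP) over magnitudes and angles together.

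Estimation from line flows is classical [10]. With exact flows on a tree, the state can be found by substitution. The question here, as in [1], is whether local search on the least-squares objective finds it.

### E. Related work on power flow

Our loop variables are adapted from Farivar and Low [11], who convexify optimal power flow by placing phase shifters outside a spanning tree. Zhou and Low [12] give conditions under which radial optimal power flow has no spurious local optima. Our ring example uses winding numbers, a known source of multiple solutions in oscillator networks and power flow [13], [14]. Our local analysis tests the gradient against the error, as in [1], [15], and Theorem 8 verifies a form of the tangential cone condition of [16].

### Notation

We write $\mathbf i=\sqrt{-1}$, use a bar for complex conjugation, and use $\|\cdot\|$ for the Euclidean norm.

## II. Formulation

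### A. SCADA measurements

The network is a connected simple graph on $N\ge2$ buses, and $z_i\ne0$ for all $i$. Line $\{i,j\}$ has series admittance $Y_{ij}=Y_{ji}\ne0$. At bus $i$ one may measure the squared magnitude $|u_i|^2$ and the real and imaginary parts of the flows and the injection,

$$s_{ij}(u)=\bar Y_{ij}\,u_i(\bar u_i-\bar u_j)+\bar Y'_{ij}|u_i|^2,\qquad s_i(u)=\sum_j s_{ij}(u)+\bar Y_i|u_i|^2 .$$

Here $Y_i$ is a bus shunt and $Y'_{ij}$ is line charging. The model of [1] has $Y'_{ij}=0$. Each measurement $k$ taken at bus $i$ has the form

$$f_k=\operatorname{Re}F_k,\qquad F_k(u)=\bar u_i\sum_jM_{kj}u_j,\tag{2}$$

where $j$ ranges over $i$ and its neighbors.

A zero weight means that a quantity is not measured. The weights are *paired* if the real and reactive parts of each power share a weight. In that case, we write $w_i^{\rm v}$, $w_{ij}$ and $w_i^{\rm s}$ for the weights of $|u_i|^2$, $s_{ij}$ and $s_i$. Setting

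$$r_k(u)=\sqrt{w_k}\,[f_k(u)-f_k(z)],\qquad \epsilon_k=\sqrt{w_k}\,[b_k-f_k(z)]$$

gives $g=\frac12\|r-\epsilon\|^2$. The data are noise-free if $\epsilon=0$.

### B. Critical points

A *second-order critical point* has zero gradient and positive semidefinite Hessian. Every local minimum is one. A critical point is *spurious* if it is not a global minimum.

The objective is invariant under $u\mapsto e^{\mathbf i\psi}u$. In Sections III and IV, we use rectangular coordinates and fix no reference angle. Where all voltages are nonzero, passing to polar coordinates or fixing a reference angle does not change the optimality conditions.

## III. Spurious local minima in two examples

Two examples show what a global guarantee must rule out. Both are observable and noise-free, have no shunts or charging, and have $z=(1,\dots,1)$.

### A. A line metered at one end

Take two buses joined by an admittance $Y$ with $|Y|^2>2$. Measure both magnitudes and $s_{12}$, with unit weights. Then

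$$2g(u)=1+(|u_2|^2-1)^2+|u_1|^2\left(|u_1|^2-2+|Y|^2|u_1-u_2|^2\right).$$

The last bracket is positive near $u=(0,1)$, so this point is a spurious local minimum.

### B. A fully metered ring

**Proposition 2.** *Take a ring of $N\ge40(1+|Y|^2)$ lines of admittance $Y$. Measure all magnitudes and flows with unit weight, and all injections with a common weight in $[0,1]$. Then (SEP) has a spurious local minimum.*

*Proof:* Let $\mathcal U$ be the open set on which $\operatorname{Re}(u_i\bar u_{i+1})>0$ for all $i$, and the principal arguments of $u_{i+1}/u_i$ sum to $2\pi$. This sum is locally constant, so a boundary point of $\mathcal U$ has $\operatorname{Re}(u_i\bar u_{i+1})=0$ for some $i$. Put $S=|u_i|^2+|u_{i+1}|^2$. The two magnitudes and two flows on that line give

$$2g\ge\tfrac12(S-2)^2+|Y|^2S^2\ge\frac{4|Y|^2}{1+2|Y|^2}.$$

The point $u_j=e^{2\pi\mathbf ij/N}$ lies in $\mathcal U$. With $\chi=2-2\cos(2\pi/N)\le4\pi^2/N^2$, it has

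$$2g\le N|Y|^2(2\chi+\chi^2)<\frac{80|Y|^2}{N}<\frac{4|Y|^2}{1+2|Y|^2}.$$

Since $g$ is coercive, its minimum over the closure of $\mathcal U$ is attained, and the minimizer lies in $\mathcal U$. It is a local minimum of $g$. It is spurious because the zeros of $g$ are constant vectors, which lie outside $\mathcal U$. ∎

Thus redundancy alone cannot give a global guarantee for (SEP) on every network.

## IV. Global recovery guarantees

We avoid the first example by metering both ends of a line.

**Assumption 1.** *The data are noise-free, there is no line charging, and the weights are paired. No injections are measured, and $w_i^{\rm v}>0$ for at least one bus. Every line has $w_{ij}=w_{ji}$, and the lines of positive weight connect all buses.*

We avoid the second by opening the loops. Choose a spanning tree of the metered lines, and call the other metered lines *links*. Give each link $e=(i,j)$ a variable $\varphi_e\in\mathbb R$, and replace $u_j$ by $e^{-\mathbf i\varphi_e}u_j$ in the two flows of that link. Let $G(u,\varphi)$ be the resulting objective. Then $G(u,0)=g(u)$. If the metered lines form a tree, there are no links and $G=g$.

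**Theorem 3.** *Under Assumption 1, every second-order critical point of $G$ has $u=e^{\mathbf i\psi}z$ for some real $\psi$, and $e^{\mathbf i\varphi_e}=1$ on every link.*

*Proof:* See Appendix A. ∎

There is no condition on the admittances, the true angles, the loading, or the relative weights of different lines and magnitudes. For instance, the two-bus system of [1, Sec. III] has a spurious local minimum, and it lacks only the reactive power at bus 1. Theorem 3 shows that adding this one reading removes the spurious minimum.

The proof moves each squared magnitude $|u_i|^2$ linearly toward $|z_i|^2$. Once the angles are optimal, no line's cost increases to first order along this motion.

**Corollary 4.** *Under Assumption 1, fix a bounded set of initial points. For every sufficiently small step size, gradient descent on $G$ converges to a global minimum from almost every point of the set, at an eventually linear rate.*

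**Corollary 5.** *Let $g$ satisfy Assumption 1, with the metered lines forming a tree. Every objective of the form (SEP) whose polynomial coefficients are sufficiently close to those of $g$ has exactly one second-order critical point up to a global phase. That point is its global minimum.*

Both are proved in Appendix B. Corollary 5 admits small noise, small line charging, and arbitrary extra measurements with small weights.

In particular, consider any connected network without charging, with exact readings of every magnitude, flow and injection. For each true state, there are positive weights under which (SEP) itself has no spurious local minima. Give unit weight to one magnitude and to the flows on a spanning tree, and a small enough weight to everything else.

## V. Local recovery guarantees

We now return to (SEP), allowing injections, line charging and noise. We use the coordinates $x=(\log|u_i|,\theta_i)_{i=1}^N$, where the angles $\theta_i$ are real numbers and $\theta_1=0$. Let $\hat x$, with angles $\hat\theta_i$, represent $z$. Define

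$$\xi_i=\log|u_i/z_i|+\mathbf i(\theta_i-\hat\theta_i),\qquad \ell_i=2\operatorname{Re}\xi_i .$$

Our region is the polytope

$$\mathcal N(\tau,\delta)=\{x:\ |\ell_i|\le\tau\text{ at every bus},\ \ |\operatorname{Im}(\xi_j-\xi_i)|\le\delta\text{ on every line}\},$$

where $\tau,\delta>0$. Write $\rho=\sqrt{\tau^2+\delta^2}$. Angle errors may accumulate along paths, so the region allows large errors between distant buses.

The system is *observable* if the Jacobian $J=\nabla r(\hat x)$ is injective. Let $r'(x)=\nabla r(x)(x-\hat x)$. We will establish the inequalities

$$r(x)^Tr'(x)\ge\eta\|r(x)\|^2,\qquad\|r'(x)\|\le5\|r(x)\|.\tag{3}$$

**Proposition 6.** *Let the system be observable, and let (3) hold on $\mathcal N(\tau,\delta)$ with $\eta>0$. Let $\Omega\subseteq\mathcal N(\tau,\delta)$ be closed and convex, with $\hat x\in\Omega$. Then every stationary point of $g$ over $\Omega$ satisfies*

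$$\|r(x)\|\le5\|\epsilon\|/\eta .$$

*If $\epsilon=0$, then $\hat x$ is the only stationary point, and projected gradient descent with a sufficiently small step size converges to it linearly from every point of $\Omega$.*

*Proof:* At a stationary point,

$$0\ge\nabla g(x)^T(x-\hat x)=(r-\epsilon)^Tr'\ge\eta\|r\|^2-5\|\epsilon\|\|r\|,$$

which gives the bound.

By (3), $\|r\|$ is nondecreasing along rays from $\hat x$ within the region. Since $J$ is injective and the region is compact, $\|r(x)\|^2\ge\nu\|x-\hat x\|^2$ throughout, for some $\nu>0$. For $\epsilon=0$, this gives uniqueness. In that case we also have $\|\nabla g(x)\|\le L\|x-\hat x\|$ for some $L$. Projection is nonexpansive, so a step of size $t$ multiplies $\|x-\hat x\|^2$ by at most $1-2t\eta\nu+t^2L^2$. ∎

**Assumption 2.** *The weights are paired and every magnitude is measured. The lines metered at one or both ends connect all buses. If the injection at bus $i$ is measured, then so is every flow $s_{ij}$ at that bus.*

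Define

$$\Lambda=\max_i\frac{\sum_jw_{ij}|s_{ij}(z)|^2}{w_i^{\rm v}|z_i|^4},\qquad D=\max_i\ w_i^{\rm s}\sum_j\frac1{w_{ij}},$$

where buses without an injection measurement contribute zero to $D$.

With inverse-variance weights, $\Lambda$ compares the squared signal-to-noise ratio of the flows at a bus with that of its magnitude. If all power readings have equal weight, $D$ is at most the maximum degree.

**Theorem 7.** *Under Assumption 2, the system is observable. Let*

$$\kappa=\frac{\sqrt\Lambda+\sqrt{\Lambda+4D(1+\Lambda)}}4,\qquad \eta=1-\tau-\frac{\rho^2}{11}-\kappa\left(\frac\rho2+\frac{\rho^2+\tau^2}{11}\right).$$

*If $\rho\le1$ and $\eta>0$, then (3) holds on $\mathcal N(\tau,\delta)$.*

*Proof:* See Appendix C. ∎

For example, let $\Omega$ be given by the operating limits $0.95\le|u_i|\le1.05$ and $|\theta_i-\theta_j|\le15^\circ$, and suppose that $\hat x\in\Omega$. Then $\Omega\subseteq\mathcal N(0.201,0.524)$, and $\eta>0$ whenever $\kappa\le2.4$. This covers $\Lambda\le1$ with $D\le9$, and $\Lambda\le4$ with $D\le2$. With noise-free data, projected gradient descent then recovers the state from a flat start, however large the network is.

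To compare with (1), take $z=(1,\dots,1)$, no shunts or charging, and all measurements at unit weight. Choosing $v$ to be the real coordinate of bus 1 gives

$$\alpha\le\frac{1+\frac34\sum_j|Y_{1j}|^2+\frac14|\sum_jY_{1j}|^2}{1+\sum_j|Y_{1j}|^2+|\sum_jY_{1j}|^2}\le1 .$$

A uniform $5\%$ magnitude error therefore lies outside (1) once $N\ge400$. In contrast, $\Lambda=0$ here, and Theorem 7 covers all of $\Omega$ for every $N$, provided that the degrees are at most nine.

Our last result needs only observability, and allows unpaired weights. For measurement $k$ at bus $i$, put $C_{kj}=\bar z_iM_{kj}z_j$ and

$$K_k(x)=\sqrt{w_k}\Big(\sum_{j\ne i}|C_{kj}|\,|\xi_j-\xi_i|+|f_k(z)|\,|\ell_i|\Big),\qquad \kappa_0=\max_{x\ne\hat x}\frac{\|K(x)\|}{\|J(x-\hat x)\|}.$$

**Theorem 8.** *If the system is observable, then $1\le\kappa_0<\infty$, and (3) holds with $\eta=1/2$ on $\mathcal N(\tau,\delta)$ whenever $\rho\le1/(4\kappa_0)$.*

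*Proof:* See Appendix D. ∎

Applying Cauchy–Schwarz to each $K_k$ bounds $\kappa_0^2$ by a generalized eigenvalue with respect to the gain matrix $J^TJ$.

## VI. Discussion

The results refine the conclusion of [1] that redundancy helps. Magnitude measurements reduce $\Lambda$ and widen the region of Theorem 7, and metering the second end of each line can remove spurious minima altogether. But measurements that close a long loop can create them. The ring of Proposition 2 has none if its injections and the flows on one line are ignored.

Several restrictions remain. The global results admit injections, charging and noise only through Corollary 5, whose threshold is not explicit and depends on the network and the state. The width in Theorem 7 is independent of $N$, but the convergence rate need not be. Finally, our local regions need not contain the ball (1), which may allow a larger error at a single bus.

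## VII. Conclusions

With exact, equally weighted flows at both ends of each line, one voltage magnitude and no line charging, least-squares state estimation has no spurious local minima on radial networks. One extra angle per independent loop extends this to all topologies. For the unmodified objective, redundant metering as in Assumption 2 gives a region free of spurious critical points whose width depends only on local quantities.

## Appendix

### A. Proof of Theorem 3

Write $a_i=|u_i|^2$ and $d_i=a_i-|z_i|^2$. Consider a metered line, and label its ends 1 and 2. If it is a link, absorb $e^{-\mathbf i\varphi_e}$ into $u_2$. Set

$$c=u_1\bar u_2,\qquad\hat c=z_1\bar z_2,\qquad\gamma=c-\hat c,\qquad m=\hat c+\tfrac12(d_1+d_2),\qquad S=a_1+a_2.$$

The errors in the two flows, divided by $\bar Y_{12}$, are

$$\begin{aligned}p_1&=d_1-\gamma=u_1(\bar u_1-\bar u_2)-z_1(\bar z_1-\bar z_2),\\ p_2&=d_2-\bar\gamma=u_2(\bar u_2-\bar u_1)-z_2(\bar z_2-\bar z_1).\end{aligned}$$

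With $W_e=w_{12}|Y_{12}|^2>0$, the parallelogram law gives

$$2G=\sum_iw_i^{\rm v}d_i^2+\sum_eW_eE_e,\qquad E=|p_1|^2+|p_2|^2=\tfrac12(d_1-d_2)^2+2|c-m|^2.\tag{4}$$

Note that $m$ depends only on the magnitudes, and that

$$2\operatorname{Re}m=S-|z_1-z_2|^2.\tag{5}$$

**Lemma 9.** *At a second-order critical point of $G$, every metered line satisfies the following.*

*(a) If $c\ne0$, then $m=(1-\mu)c$ for some real $\mu\le1$.*

*(b) If exactly one of $u_1,u_2$ is zero, then $m=0$.*

*Proof:* For each line $e$, there is a smooth family of maps $R^\psi$, with $R^0$ the identity, that multiplies $c_e$ by $e^{\mathbf i\psi}$ and preserves all magnitudes and every other $c_{e'}$. For a link, shift $\varphi_e$. For a tree line, rotate all buses on one side of it, and compensate the angle of each link that crosses the cut. By (4),

$$G(R^\psi(u,\varphi))=G(u,\varphi)-2W_e\operatorname{Re}[\bar mc\,(e^{\mathbf i\psi}-1)].\tag{6}$$

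At $\psi=0$, the first derivative must vanish and the second must be nonnegative. Hence $\bar mc$ is real and nonnegative, which proves (a).

For (b), suppose by symmetry that $u_2=0\ne u_1$. Replace $u_2$ by $t\in\mathbb C$ in (6). The resulting function of $(t,\psi)$ has a positive semidefinite Hessian at the origin. Its quadratic part has no $\psi^2$ term, and its mixed term is $-2W_e\psi\operatorname{Re}(\mathbf i\bar mu_1\bar t)$. This term must vanish for all $t$, so $m=0$. ∎

We next define a derivative $\partial_i$ with respect to $a_i$.

- If $u_i\ne0$, differentiate while holding the argument of $u_i$ and all other variables fixed.
- If $u_i=0$, first average over the circle $|u_i|^2=a_i$, then differentiate at $a_i=0$. This equals one quarter of the Laplacian in $u_i$.

At a second-order critical point, $\partial_iG=0$ in the first case. In the second case, $\partial_iG\ge0$ and $d_i<0$. Therefore

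$$0\ge2\sum_id_i\,\partial_iG=2\sum_iw_i^{\rm v}d_i^2+\sum_eW_eT_e,\qquad T=d_1\partial_1E+d_2\partial_2E.\tag{7}$$

**Lemma 10.** *If a line satisfies (a) and (b) of Lemma 9, then $T\ge0$. If, in addition, $T=0$ and one of $d_1,d_2$ is zero, then $d_1=d_2=\gamma=0$.*

*Proof:* *Case 1: $c\ne0$.* Let a dot denote $d_1\partial_1+d_2\partial_2$. Then

$$\dot m=\frac{d_1+d_2}2,\qquad\dot c=c\Big(\frac{d_1}{2a_1}+\frac{d_2}{2a_2}\Big).$$

Since $c-m=\gamma-\dot m$, we have $\dot c-\dot m=(c-m)+(\dot c-\gamma)$. Differentiating (4) and using $c-m=\mu c$ gives

$$T=2E+4\mu\operatorname{Re}[\bar c(\dot c-\gamma)].$$

Put $\Delta=u_1z_2-u_2z_1$. Then

$$\operatorname{Re}[\bar c(\dot c-\gamma)]=\operatorname{Re}(\bar c\hat c)-\tfrac12(a_1|z_2|^2+a_2|z_1|^2)=-\tfrac12|\Delta|^2,$$

and so

$$T=2(E-\mu|\Delta|^2).\tag{8}$$

We now use two identities. Substituting $m=(1-\mu)c$ into (5) gives

$$|z_1-z_2|^2=\mu S+(1-\mu)|u_1-u_2|^2\ge\mu S .$$

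The formulas for $p_1$ and $p_2$ give

$$u_2p_1+u_1p_2=(\bar z_1-\bar z_2)\Delta .$$

Combining these with Cauchy–Schwarz,

$$\mu S|\Delta|^2\le|z_1-z_2|^2|\Delta|^2\le SE .$$

As $S>0$, (8) yields $T\ge0$.

Suppose that $T=0$ and, by symmetry, that $d_1=0$. Then $a_1=|z_1|^2$, so

$$|\Delta|^2=|c|^2+|\hat c|^2-2\operatorname{Re}(\bar c\hat c)=|\gamma|^2.$$

Equation (8) becomes

$$(1-\mu)|\gamma|^2+|d_2-\gamma|^2=0 .$$

Hence $\gamma=d_2$, and either $\gamma=0$ or $\mu=1$. If $\mu=1$, then $m=0$, so $\hat c=-d_2/2$ and $c=d_2/2$. Thus $|c|=|\hat c|$, which together with $d_1=0$ forces $d_2=0$. Either way, $d_2=\gamma=0$.

*Case 2: $c=0$.* Expand $2|c-m|^2=2a_1a_2+2|m|^2-4\operatorname{Re}(\bar mc)$. The last term contributes nothing to $T$. It averages to zero around a zero voltage, and it stays zero when only a nonzero voltage is varied. Therefore

$$T=(d_1-d_2)^2+2(d_1a_2+d_2a_1)+2(d_1+d_2)\operatorname{Re}m .$$

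If $u_1=u_2=0$, then (5) gives

$$T=(d_1-d_2)^2+(|z_1|^2+|z_2|^2)|z_1-z_2|^2\ge0.$$

Here neither $d_1$ nor $d_2$ is zero, so the second claim is vacuous.

Otherwise, say $u_2=0\ne u_1$, so that $m=0$. Then $d_1+d_2=-2\hat c$ and $d_2=-|z_2|^2$, whence $d_1-d_2=2\bar z_2(z_2-z_1)$. By (5), $|z_1-z_2|^2=a_1$. Thus

$$T=4a_1|z_2|^2-2a_1|z_2|^2>0,$$

and the second claim is again vacuous. ∎

*Proof of Theorem 3:* By Lemmas 9 and 10, every term on the right of (7) is nonnegative, so every term is zero. In particular, $d_i=0$ at a bus whose magnitude is measured.

Lemma 10 propagates $d_i=0$ along the connected graph of metered lines, and gives $c=\hat c$ on each of them. The tree lines then force $u=e^{\mathbf i\psi}z$, and the links force $e^{\mathbf i\varphi_e}=1$. ∎

### B. Proofs of Corollaries 4 and 5

We begin with two observations.

First, the quartic part of $2G$ is at least

$$Q(u)=\sum_iw_i^{\rm v}|u_i|^4+\sum_{e=\{i,j\}\in\text{tree}}W_e(|u_i|^2+|u_j|^2)|u_i-u_j|^2,$$

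which is positive for $u\ne0$. Hence $G$ is coercive in $u$, uniformly in $\varphi$.

Second, at a global minimum, the kernel of the residual Jacobian consists only of the global phase direction. Indeed, a kernel vector changes $d_1$, $d_2$ and $\gamma$ by the same amount on each line. The measured magnitude and connectivity force this amount to be zero, which leaves only a common rotation. So the Hessian is positive definite transversally to the circle of solutions.

*Proof of Corollary 4:* By coercivity and the descent lemma, for small steps $t$ the iterates remain in a fixed sublevel set, and each step lowers $G$ by at least $\frac t2\|\nabla G\|^2$. This set is compact when $\varphi$ is taken modulo $2\pi$.

For an analytic function, iterates with this descent property that have an accumulation point converge to a single critical point [17]. The argument is local, so it applies to the periodic variables as well.

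Now cut $G$ off smoothly outside a large ball in $u$. This leaves the iterates unchanged and bounds the Hessian globally by some $L$. For such a function and $t<1/L$, the initial points whose iterates converge to a critical point with a negative Hessian eigenvalue form a null set [18]. By Theorem 3, every other limit is a global minimum.

Near the solutions, the second observation gives $\|\nabla G\|^2\ge\nu G$ for some $\nu>0$. Hence $G$ decays geometrically. So do the step lengths, which are at most $\sqrt{2tG}$. ∎

*Proof of Corollary 5:* Let $g_n\to g$ coefficientwise. The quartic parts converge to $Q/2$. So for large $n$, the $g_n$ are coercive and their critical points lie in a common bounded set. In particular, each has a global minimum.

Any limit of second-order critical points of $g_n$ is a second-order critical point of $g$. Normalize the phase so that $u_1\ge0$ and $z_1>0$. By Theorem 3, these points converge to $z$.

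By the second observation, for large $n$ the $g_n$ are strictly convex on a fixed ball around $z$ in the slice $\operatorname{Im}u_1=0$. They have at most one critical point there. ∎

### C. Proof of Theorem 7

Put $\xi_{ij}=\xi_j-\xi_i$ and $\zeta_{ij}=\xi_{ij}+\ell_i$. On $\mathcal N(\tau,\delta)$, both have real part at most $\tau$ in absolute value, so both have modulus at most $\rho$. With $\sigma_k=F_k(z)$, equation (2) gives

$$R_k:=F_k(u)-\sigma_k=\sum_{j\ne i}P_{kj}+\sigma_k(e^{\ell_i}-1),\qquad P_{kj}=C_{kj}(e^{\zeta_{ij}}-e^{\ell_i}).\tag{9}$$

Since the weights are paired, we treat each power as one complex measurement, with $F_k=\bar s_{ij}$ or $\bar s_i$.

The linearization of (9) is $\sum_{j\ne i}C_{kj}\xi_{ij}+\sigma_k\ell_i$. If it vanishes for all measurements, the magnitudes give $\ell_i=0$, and the flows give $\xi_{ij}=0$ on a connected spanning graph. Since $\theta_1$ is fixed, $x=\hat x$. This proves observability.

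Let $h(s)=s/(1-e^{-s})=1+s/2+q(s)$. The Bernoulli series gives

$$|q(s)|\le(1-\tfrac12\cot\tfrac12)|s|^2\le|s|^2/11\qquad\text{for }|s|\le1 .$$

A prime denotes the derivative at $t=1$ along $\xi\mapsto t\xi$. We have $(e^{\ell_i}-1)'=h(\ell_i)(e^{\ell_i}-1)$ and $P_{kj}'=(\ell_i+h(\xi_{ij}))P_{kj}$. Hence

$$R_k'=h(\ell_i)R_k+\sum_{j\ne i}\omega_{ij}P_{kj},\qquad\omega_{ij}=\tfrac12\zeta_{ij}+q(\xi_{ij})-q(\ell_i).\tag{10}$$

Set $\omega=\rho/2+(\rho^2+\tau^2)/11$ and $\beta=1-\tau-\rho^2/11$, so that $\eta=\beta-\kappa\omega$. Then $|\omega_{ij}|\le\omega$ and $\beta\le h(\ell_i)<1.6$. Moreover,

$$h(\ell_i)+\operatorname{Re}\omega_{ij}=1+\tfrac14(3\ell_i+\ell_j)+\operatorname{Re}q(\xi_{ij})\ge\beta .$$

Fix a bus $i$, and let $y=e^{\ell_i}-1$. Its magnitude error is $|z_i|^2y$, and its flow errors are $R_j=P_j+\sigma_jy$. The injection error contains the same terms $P_j$. Let $A$, $B$ and $I$ be the weighted norms of its magnitude, flow and injection errors, and put $H^2=A^2+B^2$. The definitions of $\Lambda$ and $D$, with Cauchy–Schwarz, give

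$$\sum_jw_{ij}|\sigma_jy|^2\le\Lambda A^2,\qquad\sum_jw_{ij}|P_j|^2\le(B+\sqrt\Lambda A)^2\le(1+\Lambda)H^2,$$

$$w_i^{\rm s}\Big|\sum_j\omega_{ij}P_j\Big|^2\le\omega^2D(1+\Lambda)H^2 .$$

For a flow, (10) reads $R_j'=(h(\ell_i)+\omega_{ij})R_j-\omega_{ij}\sigma_jy$. The contribution of bus $i$ to $r^Tr'$ is therefore at least

$$\begin{aligned}&\beta(A^2+B^2+I^2)-\omega\sqrt\Lambda\,AB-\omega\sqrt{D(1+\Lambda)}\,HI\\&\quad\ge\beta(H^2+I^2)-\omega\Big[\tfrac12\sqrt\Lambda\,H^2+\sqrt{D(1+\Lambda)}\,HI\Big].\end{aligned}$$

The quadratic form in brackets has largest eigenvalue $\kappa$. So the contribution is at least $\eta(H^2+I^2)$. Summing over buses proves the first inequality in (3).

The same estimates applied to (10) give

$$\|r'\|\le\big(1.6+\omega\sqrt{(1+D)(1+\Lambda)}\big)\|r\| .$$

Now $(1+D)(1+\Lambda)\le1+8\kappa^2$, while $\omega<0.7$ and $\kappa\omega<1$. The factor in parentheses is thus less than $1.6+3<5$. ∎

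### D. Proof of Theorem 8

Each $r_k$ is $\sqrt{w_k}$ times the real part of (9). The linearization shows that $|[J(x-\hat x)]_k|\le K_k(x)$, so $\kappa_0\ge1$. Injectivity of $J$ and homogeneity give $\kappa_0<\infty$.

Both $r_k-[J(x-\hat x)]_k$ and $r_k'-r_k$ have the form

$$\sqrt{w_k}\Big(\operatorname{Re}\sum_{j\ne i}C_{kj}[\Phi(\zeta_{ij})-\Phi(\ell_i)]+f_k(z)\Phi(\ell_i)\Big),$$

with $\Phi(s)=e^s-1-s$ and $\Phi(s)=se^s-e^s+1$, respectively. In both cases, $\Phi(0)=0$ and $|d\Phi/ds|\le\rho e^\rho$ on the disc $|s|\le\rho$. Since $\zeta_{ij}-\ell_i=\xi_j-\xi_i$, both vectors have norm at most

$$\rho e^\rho\|K(x)\|\le\tfrac14e^{1/4}\|J(x-\hat x)\|\le\tfrac13\|J(x-\hat x)\| .$$

It follows that $\|r\|\ge\frac23\|J(x-\hat x)\|$, and hence that $\|r'-r\|\le\frac12\|r\|$. This implies (3) with $\eta=1/2$. ∎

## References

[1] R. Y. Zhang, J. Lavaei, and R. Baldick, "Spurious local minima in power system state estimation," *IEEE Trans. Control Netw. Syst.*, 2019.

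[2] F. C. Schweppe and J. Wildes, "Power system static-state estimation, Part I: Exact model," *IEEE Trans. Power App. Syst.*, 1970.

[3] R. Y. Zhang, S. Sojoudi, and J. Lavaei, "Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery," *J. Mach. Learn. Res.*, 2019.

[4] A. D. McRae, "Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization," arXiv:2505.02636.

[5] Y. Lan, H. Zhu, and X. Guan, "Fast nonconvex SDP solvers for large-scale power system state estimation," arXiv:1906.07970.

[6] H. Zhu and G. B. Giannakis, "Power system nonlinear state estimation using distributed semidefinite programming," *IEEE J. Sel. Topics Signal Process.*, 2014.

[7] Y. Zhang, R. Madani, and J. Lavaei, "Conic relaxations for power system state estimation with line measurements," arXiv:1704.00133.

[8] I. Guzel and R. Y. Zhang, "Power system state estimation by phase synchronization and eigenvectors," arXiv:2409.12828.

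[9] I. Guzel, A. D. McRae, and R. Y. Zhang, "Spectral initialization and certification for power system angle estimation," arXiv:2607.06762.

[10] J. F. Dopazo, O. A. Klitin, G. W. Stagg, and L. S. Van Slyck, "State calculation of power systems from line flow measurements," *IEEE Trans. Power App. Syst.*, 1970.

[11] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification, Parts I and II," *IEEE Trans. Power Syst.*, 2013.

[12] F. Zhou and S. H. Low, "Conditions for exact convex relaxation and no spurious local optima," arXiv:2102.11946.

[13] R. Delabays, T. Coletta, and P. Jacquod, "Multistability of phase-locking and topological winding numbers in locally coupled Kuramoto models on single-loop networks," *J. Math. Phys.*, 2016.

[14] S. Jafarpour, E. Y. Huang, K. D. Smith, and F. Bullo, "Flow and elastic networks on the $n$-torus: Geometry, analysis, and computation," arXiv:1901.11189.

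[15] R. Sun and Z.-Q. Luo, "Guaranteed matrix completion via non-convex factorization," *IEEE Trans. Inf. Theory*, 2016.

[16] M. Hanke, A. Neubauer, and O. Scherzer, "A convergence analysis of the Landweber iteration for nonlinear ill-posed problems," *Numer. Math.*, 1995.

[17] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

[18] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, 2019.
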